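# Which Strings Are Easy to Predict? A Counting Theorem for Predictive Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalnishkan, Vovk and Vyugin counted the strings on which an ideal predictor beats the trivial one by a margin that is disclosed to it in advance. We count the easy strings when the margin is proportional to the length and the predictor has arbitrary side information, possibly none. For the square-loss game and other regular games we find, to within an additive constant, the $\binom nk$-th smallest value of predictive complexity on strings of length $n$. It equals the largest predictive complexity of a string with $k$ ones, and it is an explicit affine function of the largest a priori Kolmogorov complexity of such a string. Thus a Hamming ball always contains a constant fraction of the easy strings. When the length is known, their number is proportional to a fractional power of the a priori probability of the threshold. These results follow from a Kraft–McMillan theorem for non-logarithmic losses that holds for all horizons at once.

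## 1 Introduction

A predictor reads a binary string, announces a prediction before each bit, and pays a loss determined by the prediction and the bit. The predictive complexity $\mathcal K(x)$ of Vovk and Watkins [VW98] is the total paid on $x$ by an ideal predictor with unlimited computing time. We study the size and shape of the set of strings of length $n$ with $\mathcal K(x)\le L$.

Let $B$ be the loss per step of the trivial minimax strategy. Kalnishkan, Vovk and Vyugin [KVV05] proved that the inequality $\mathcal K(x\mid m)\le Bn-m$ holds for a fraction $\Theta(\beta_0^m)$ of all strings, provided $n$ is large compared with $m$. The condition $m$ allows a separate strategy for each threshold. Unconditional complexity has to serve all thresholds and all lengths with one process, and these tasks compete. For margins of order $n$, the usual way of removing a condition costs $O(\ln n)$ in loss, which leaves the count undetermined by a power of $n$.

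In coding, such competition is governed by the Kraft–McMillan inequality. We prove an analogue for prediction (Theorem 3). It describes, up to an additive constant in the loss, which numbers of easy strings a single strategy can achieve at all lengths and thresholds together. It also shows that whatever can be achieved at all can be achieved on the strings with few ones. Our main result (Theorem 1) and the counting formulas (Corollary 2) are deduced from it.

Vyugin and V'yugin [VV01] estimated the number of strings of a given predictive complexity in order to find the worst-case ratio of Kolmogorov to predictive complexity. The generalised entropy is connected with expected complexity in [KVV04]. The curvature ratio $b(p)$ used below appears in [HKW98,Vov15], where its supremum governs the bounds; our formula contains its value at a point. Cover [Cov65] described the achievable loss profiles for the absolute loss at a fixed horizon. Our counting formula resembles the refinement of Chaitin's counting theorem by Miller and Yu [MY11], and the extremal role of Hamming balls recalls Harper's theorem [Har66]. Non-classical powers of $n$ for controlled walks with one deadline were found in [GPZ13,AZ16].

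The definitions are in Sect. 2. The results are stated and discussed in Sect. 3 and proved in Sect. 4. Two appendices collect standard tools.

## 2 Preliminaries

Let $\mathbb B=\{0,1\}$, let $\Lambda$ be the empty string, and let $\mathbb B^n_k$ be the set of strings of length $n$ with $k$ ones. Logarithms are natural. We write $h$ for the binary Shannon entropy and
$$D(r\|p)=h(p)+h'(p)(r-p)-h(r)$$
for the relative entropy. For a function $f$ on $\mathbb B$ put $\mathbf E_rf=(1-r)f(0)+rf(1)$. The sign $\asymp$ means equality up to positive constant factors.

### 2.1 Games and Complexities

A *game* is given by a continuous computable loss function $\lambda:\mathbb B\times[0,1]\to[0,+\infty]$. A *superprediction* is a pair $s=(s_0,s_1)$ such that, for some $\gamma$, both inequalities $s_\omega\ge\lambda(\omega,\gamma)$ hold. We assume that the set $S$ of superpredictions contains a finite point. All games in this paper are *symmetric* and *mixable*. This means that $S$ is invariant under exchanging the coordinates and that, for some rational $\theta>0$, the set $\{(e^{-\theta s_0},e^{-\theta s_1}):s\in S\}$ is convex.

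A *superloss process* is a function $\mathcal L:\mathbb B^*\to[0,+\infty]$ such that $\mathcal L(\Lambda)=0$ and for each $x$ there is $s\in S$ with $\mathcal L(x\omega)=\mathcal L(x)+s_\omega$ for both $\omega$. Unlike [KVV05], we do not include semicomputability in this definition. Among the upper semicomputable families $\mathcal L(x\mid y)$ of superloss processes, one is smallest up to an additive constant [VW98]. It is the *predictive complexity* $\mathcal K(x\mid y)$, and $\mathcal K(x)=\mathcal K(x\mid\Lambda)$.

The a priori semimeasure $\mathrm M$, the complexities $\mathrm{KM}=-\ln \mathrm M$ and $\mathrm{KP}$, and the discrete a priori probability $\mathbf m$ are recalled in Appendix A.

For $v\in[0,\infty)^2$ put
$$\|v\|=\min_\gamma\max_\omega v_\omega e^{\theta\lambda(\omega,\gamma)}\qquad(0\cdot\infty=0).$$
This functional is monotone, homogeneous and comparable with $\max_\omega v_\omega$. By mixability it is subadditive. Call $W:\mathbb B^*\to[0,\infty)$ *excessive* if $W(x)\ge\|(W(x0),W(x1))\|$ for all $x$. Then $\mathcal L$ is a superloss process if and only if $e^{-\theta\mathcal L}$ is excessive and equals $1$ at $\Lambda$.

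### 2.2 Entropy and Regular Intervals

The *entropy* of the game is $H(r)=\inf\mathbf E_rs$, taken over finite $s\in S$. It is continuous, concave and symmetric about $1/2$. The finite part of $S$ is closed and convex, so a finite vector $s$ belongs to $S$ if and only if
$$\mathbf E_rs\ge H(r)\quad\text{for all }r\in[0,1].\tag{1}$$

Suppose that $H$ is $C^\infty$ with $H''<0$ on an open interval $J\subseteq(0,1/2)$. For $p\in J$ define
$$\ell_p(\omega)=H(p)+H'(p)(\omega-p),\qquad \eta(p)=\frac{h'(p)}{H'(p)},\qquad b(p)=\frac{H''(p)}{h''(p)},\qquad\rho(p)=\eta(p)b(p).$$
By (1), $\ell_p$ is a superprediction. We call $J$ *regular* if, for each $p\in J$, the function $h-\eta(p)H$ attains its maximum over $[0,1/2]$ only at $p$ and has a negative second derivative there. The last requirement says that $\rho(p)<1$.

The derivative of $h-\eta(p)H$ at $r$ is $H'(r)(\eta(r)-\eta(p))$. Hence the whole of $(0,1/2)$ is regular if $\eta'<0$ on it. This is the case for the square loss $(\omega-\gamma)^2$, where
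$$H(p)=p(1-p),\qquad b(p)=2p(1-p),\qquad\eta(p)=\frac1{1-2p}\ln\frac{1-p}p.$$
It is also the case for the spherical loss, for which this $\eta(p)$ is multiplied by $\sqrt{p^2+(1-p)^2}$.

### 2.3 Flows

A *node* of *level* $n$ is a pair of integers $(n,k)$ with $0\le k\le n$. We identify a function on nodes with the function on strings that is constant on each $\mathbb B^n_k$. A *flow* is a function $\mu\ge0$ on nodes such that
$$\mu(n,k)\ge\mu^+(n,k):=\mu(n+1,k)+\mu(n+1,k+1).$$
Its *mass* is $\mu(0,0)$. Flows of mass at most $1$ are the exchangeable semimeasures. An example is Laplace's measure $P(n,k)=1/\big((n+1)\binom nk\big)$.

For a flow $\mu$ and $p=k/n$ put
$$w_\mu(n,k)=\binom nk\mu(n,k),\qquad R_\mu(n,k)=\ln\mu(n,k)+nh(p),$$
and, if $p\in J$,
$$\Phi_\mu(n,k)=nH(p)-b(p)R_\mu(n,k).$$
The number $w_\mu(n,k)$ is at most the mass. By Stirling's formula, for $p$ bounded away from $0$ and $1$,
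$$R_\mu=\ln w_\mu+\tfrac12\ln n+O(1).\tag{2}$$
In particular, $|R_\mu|\le\ln n+O(1)$ if the mass is bounded and $\mu\ge cP$ for a constant $c>0$.

## 3 Main Results and Discussion

Throughout, $I$ is a compact subinterval of a regular interval $J$. Constants may depend on the game, on $I$ and on the choice of universal objects. They do not depend on lengths, thresholds or conditions.

Write $\mathcal L^*(n,k)$ for the $\binom nk$-th smallest value of $\mathcal L$ on the whole of $\mathbb B^n$, values being counted with multiplicity.

**Theorem 1** *For every condition $y$ and all $n,k$ with $p=k/n\in I$,*
$$\mathcal K^*(n,k\mid y)=\max_{x\in\mathbb B^n_k}\mathcal K(x\mid y)+O(1)=nH(p)+b(p)\Big(\max_{x\in\mathbb B^n_k}\mathrm{KM}(x\mid y)-nh(p)\Big)+O(1).$$

Let $E(n,L\mid y)=\{x\in\mathbb B^n:\mathcal K(x\mid y)\le L\}$ be the set of easy strings.

**Corollary 2 (Counting Theorem)** *Let $L=nH(p)$ with $p\in I$, and let $n$ be sufficiently large.*

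*(i) Let $k$ be the radius of the largest Hamming ball about $0^n$ contained in $E(n,L\mid y)$, and let $w=\binom nk\min_{x\in\mathbb B^n_k}\mathrm M(x\mid y)$. Then*
$$|E(n,L\mid y)|\asymp\binom nk\asymp\frac{e^{nh(p)}}{\sqrt n}\,\big(\sqrt n\,w\big)^{\rho(p)}.$$

*(ii) If $L$ is an integer, then*
$$|E(n,L\mid n,y)|\asymp\frac{e^{nh(p)}}{\sqrt n}\,\big(\sqrt n\;\mathbf m(L\mid n,y)\big)^{\rho(p)}.$$

*(iii) Fix a computable $p$ and $\epsilon>0$. There is a constant $C$ such that, for all large $N$ and all but $\epsilon N$ lengths $n\in[N,2N]$, the number of strings $x\in\mathbb B^n$ with $\mathcal K(x)\le nH(p)$ is within a factor $C$ of $e^{nh(p)}/\sqrt n$.*

Both statements rest on the following theorem, in which computability plays no part.

**Theorem 3 (Kraft–McMillan Theorem for Games)** *There is a constant $C$ with the following properties.*

*(i) For every superloss process $\mathcal L$ there is an exchangeable semimeasure $\mu$ such that $\Phi_\mu(n,k)\le\mathcal L^*(n,k)+C$ whenever $k/n\in I$.*

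*(ii) For every exchangeable semimeasure $\mu$ there is a superloss process $\mathcal L$ such that $\mathcal L(x)\le\Phi_\mu(n,k)+C$ whenever $x\in\mathbb B^n_k$ and $k/n\in I$.*

Together the two parts give a rearrangement principle. Take any strategy, whatever patterns it looks for. There is a second strategy whose loss on every string in $\mathbb B^n_k$ exceeds by at most a constant the loss of the first on its $\binom nk$-th best string. The same second strategy works for all $n$ and $k$ with $k/n\in I$.

At a single length $n$ the criterion is an inequality of Kraft's type. Some strategy predicts at least $\binom nk$ strings with loss at most $L_k+O(1)$, for each $k\in nI$, if and only if
$$\frac1{\sqrt n}\sum_{k}\exp\frac{nH(k/n)-L_k}{b(k/n)}=O(1).$$

Corollary 2 shows that the power of $n$ in the count depends on what the predictor knows. The table gives the factor that multiplies $e^{nh(p)}$.

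| Strings counted | Factor |
|---|---|
| $\mathcal K(x\mid n,L)\le L$ | $n^{-(1-\rho)/2}$ |
| $\mathcal K(x)\le nH(p)$, for a fixed computable $p$ and most $n$ | $n^{-1/2}$ |
| $\mathcal K(x)\le L$, where $\mathbf m(L\mid n)=O(1/n)$ | $n^{-(1+\rho)/2}$ |

In the last row the upper bound comes from (ii), and the lower bound from (i) with $w\ge c/n$. For the square loss, $\rho(1/4)=\frac34\ln3\approx0.82$.

The logarithmic game has $\rho\equiv1$, and for it Theorem 1 is false. Take a computable $p$ and $k=\lfloor np\rfloor$. The proof of (iii) shows that $\max_{\mathbb B^n_k}\mathrm{KM}=nh(p)+O(1)$ for most $n$. However, the strings that vanish outside a suitable computable set of positions supply $\binom nk$ strings with $\mathrm{KM}\le nh(p)-\frac12\ln n+O(1)$. So the extremality of Hamming balls distinguishes predictive complexity in regular games from Kolmogorov complexity.

The results have two limitations. They concern binary outcomes only, and our constants are not uniform as $p$ approaches an end of $J$. In particular, they do not cover the bounded margins treated in [KVV05].

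## 4 Proof of the Main Theorem

We first reduce Theorem 1 to Theorem 3, and Theorem 3 to two lemmas.

**PROOF of Theorem 1** Enlarge $I$ so that its ends are rational. The function $H$ is computable and smooth near $I$, so $b$ is computable on $I$. Put
$$\mu(n,k)=\min_{x\in\mathbb B^n_k}\mathrm M(x\mid y).\tag{3}$$
The semimeasure inequality at a minimising string shows that $\mu$ is a flow. The last expression in the theorem is $\Phi_\mu(n,k)$.

Let $f=e^{-\theta\Phi_\mu}$ at nodes with $k/n\in I$, and $f=0$ elsewhere. This function is lower semicomputable, uniformly in $y$. By Theorem 3(ii) it has an excessive majorant that is bounded at $\Lambda$. By Proposition 11 the majorant can be chosen lower semicomputable. Universality gives $\mathcal K(x\mid y)\le\Phi_\mu(n,k)+O(1)$ on $\mathbb B^n_k$.

Next let
$$f(n,k)=\exp\Big(-nh(p)+\frac{nH(p)-\mathcal K^*(n,k\mid y)}{b(p)}\Big)$$
for $p=k/n\in I$, and $f=0$ elsewhere. This function is also lower semicomputable. By Theorem 3(i) it is majorised by a flow of bounded mass. Proposition 11 gives $f=O(\mathrm M(\cdot\mid y))$, and hence $f=O(\mu)$. This means that $\Phi_\mu(n,k)\le\mathcal K^*(n,k\mid y)+O(1)$.

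Finally, $\mathcal K^*(n,k\mid y)\le\max_{\mathbb B^n_k}\mathcal K(\cdot\mid y)$ because $|\mathbb B^n_k|=\binom nk$. □

**PROOF of Theorem 3** By Proposition 11 it is enough to treat the levels $n\le N$, with constants independent of $N$. Multiplying a flow by a constant changes $\Phi_\mu$ by $O(1)$, so in (i) a flow of bounded mass suffices. Cover $I$ by finitely many intervals to which Lemma 9 applies, and add up the resulting flows. This proves (i). Part (ii) is Lemma 10, applied to $\mu$ with its values beyond level $N$ replaced by zeros. □

### 4.1 A Single Step

Near the prediction $\ell_p$ the game agrees with the logarithmic game, scaled by $b(p)$, up to a cubic error. We need this in a form that applies to all predictions. Put
$$\Delta_p(r)=H(p)+H'(p)(r-p)-H\big(\min(r,\tfrac12)\big).$$
For $r\ne p$ this number is positive, and regularity gives
$$D(r\|p)-\eta(p)\Delta_p(r)=\big[h(p)-\eta(p)H(p)\big]-\big[h(r)-\eta(p)H(\min(r,\tfrac12))\big]>0.$$
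The ratio $\Delta_p(r)/D(r\|p)$ extends continuously to $J\times[0,1]$, with the value $b(p)$ at $r=p$. It therefore lies strictly between $0$ and $1/\eta(p)$ everywhere.

It follows that each point of $J$ is interior to a compact interval $I_2\subset J$ with the following property. There are constants $\zeta$ and $\kappa\in(0,1)$ such that
$$\eta(p)<\zeta,\qquad\zeta\Delta_p(r)\le(1-\kappa)D(r\|p)\qquad(p\in I_2,\ r\in[0,1]).\tag{4}$$
We call such an interval *short*. On a short interval $1-\zeta b(p)\ge\kappa$. We call a superprediction *oriented* if $s_0\le s_1$.

**Lemma 4** *For every compact interval $I_2\subset J$ there is $C_0$ with the following properties. Let $p\in I_2$, $q\in(0,1)$ and $|\xi|\le1$, and put*
$$l_1=\ln\frac qp,\qquad l_0=\ln\frac{1-q}{1-p},\qquad\varepsilon=|q-p|^3+|\xi|^{3/2}.$$

*(i) The vector with coordinates $\ell_p(\omega)-b(p)l_\omega+\xi(\omega-p)+C_0\varepsilon$ is a superprediction.*

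*(ii) If $I_2$ is short and $s$ is an oriented superprediction, then*
$$\ln\mathbf E_p\exp\Big(\zeta(\ell_p(\omega)-s_\omega)+(1-\zeta b(p))\,l_\omega+\xi(\omega-p)\Big)\le C_0\varepsilon.$$

**PROOF.** We have $H(r)\le H(\min(r,\frac12))$. So by (1), part (i) follows if
$$F(r)=-\Delta_p(r)+b(p)\mathbf E_rl-\xi(r-p)$$
is at most $C_0\varepsilon$ for all $r$.

In (ii) we may take $s$ finite, since by mixability it is a limit of finite oriented superpredictions. Orientation and (1) give $\mathbf E_r(\ell_p-s)\le\Delta_p(r)$. In view of the identity $\ln\mathbf E_pe^f=\max_r(\mathbf E_rf-D(r\|p))$, it suffices to prove the same bound for
$$F(r)=\zeta\Delta_p(r)+(1-\zeta b(p))\mathbf E_rl+\xi(r-p)-D(r\|p).$$

Both functions $F$ satisfy two estimates. First, $\mathbf E_rl\le D(r\|p)$ and $\Delta_p(r)=b(p)D(r\|p)+O(|r-p|^3)$. Hence
$$F(r)\le C|r-p|^3+|\xi|\,|r-p|.$$
Second, the inequality $\ln v\le v-1$ gives $\mathbf E_rl\le(r-p)(q-p)/(p(1-p))$. Both $\Delta_p(r)$ and, in case (ii), $D(r\|p)-\zeta\Delta_p(r)$ are at least $c(r-p)^2$. Hence
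$$F(r)\le-c(r-p)^2+C|r-p|\,(|q-p|+|\xi|).$$
By the second estimate, $F(r)\le0$ unless $|r-p|=O(|q-p|+|\xi|)$. In that case the first estimate and Young's inequality give $F(r)=O(\varepsilon)$. □

### 4.2 Tame Flows

A flow can make large bets near many different horizons, so the cubic errors need not have a bounded sum along a string. We show that, at the cost of a constant factor in its mass, a flow can pay for all of them.

Put $\sigma_\mu(n,k)=\binom nk(\mu-\mu^+)(n,k)$. For a node $z=(n,k)$ let
$$U_z(t,j)=\binom{n-t}{k-j}\Big/\binom nk\quad(t\le n),\qquad U_z(t,j)=0\quad(t>n).$$
This is the flow of prefixes of a uniformly random element of $\mathbb B^n_k$. Call a flow *finite* if it vanishes beyond some level. Backward induction gives the usual Riesz decomposition of a finite flow:
$$\mu=\sum_z\sigma_\mu(z)U_z,\qquad\mu(0,0)=\sum_z\sigma_\mu(z).\tag{5}$$

At a node $(t,j)$ with $t\ge1$ put
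$$q=\frac{\mu(t+1,j+1)}{\mu^+(t,j)},\qquad Q_\mu(t,j)=\mu^+(t,j)\,|q-j/t|^3,$$
with $Q_\mu=0$ if $\mu^+=0$. By Jensen's inequality $Q_\mu$ is subadditive in $\mu$. Given $K$ and $T_0$, call $\mu$ *tame* if $\mu-\mu^+\ge KQ_\mu$ at all levels $t\ge T_0$. Non-negative combinations of tame flows are tame.

**Lemma 5** *Given $K$, let $T_0$ be sufficiently large. Then for every node $z$ there is a tame flow $\tilde U_z$ of mass at most $4(T_0+1)$ that vanishes beyond the level of $z$ and has $\sigma_{\tilde U_z}(z)\ge1$.*

**PROOF.** Let $z=(n,k)$ and $n'=n+T_0$. Up to level $n'$, Laplace's measure is the average of the flows $U_{(n',k')}$. Therefore
$$\sum_{k'}\binom nkU_{(n',k')}(z)=\frac{n'+1}{n+1}\ge1.$$
At most $T_0+1$ terms are non-zero. Choose $z'=(n',k')$ whose term is at least $1/(T_0+1)$.

Put $\tau_t=\min(t,n'-t)$ and
$$c_t=\prod_{\max(t,T_0)\le i<n}\big(1+8K\tau_i^{-1.2}\big).$$
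In this product $\tau_i\ge T_0$ and each value occurs at most twice, so $c_t\le2$ for large $T_0$. Define $\nu_z(t,j)=(T_0+1)c_tU_{z'}(t,j)$ for $t\le n$, and $\nu_z=0$ beyond level $n$. This is a flow of mass at most $2(T_0+1)$, and $\sigma_{\nu_z}(z)\ge1$.

For $T_0\le t<n$ we have $\nu_z-\nu_z^+=8K\tau_t^{-1.2}\nu_z^+$ and $q=(k'-j)/(n'-t)$. So tameness fails only where $|q-j/t|>2\tau_t^{-0.4}$. The numbers $j/t$ and $q$ are the frequencies of ones in the two parts of a random element of $\mathbb B^{n'}_{k'}$. By Hoeffding's inequality the failure has probability at most $4\exp(-2\tau_t^{0.2})$. Hence the deficits
$$d_z(t,j)=\binom tj\max\big(0,\;(KQ_{\nu_z}-\nu_z+\nu_z^+)(t,j)\big)\qquad(T_0\le t<n)$$
have sum at most
$$16K(T_0+1)\sum_{\tau\ge T_0}\exp(-2\tau^{0.2}),$$
which is below $1/2$ for large $T_0$.

By induction on the level, define
$$\tilde U_z=\nu_z+\sum_vd_z(v)\,\tilde U_v.$$
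Each $\tilde U_v$ is tame and satisfies $\sigma_{\tilde U_v}(v)\ge1$ and $Q_{\tilde U_v}(v)=0$. Thus the term $d_z(v)\tilde U_v$ covers the deficit at $v$, and $\tilde U_z$ is tame by the subadditivity of $Q$. Its mass is at most $2(T_0+1)+\frac12\cdot4(T_0+1)$. □

The flow $P'(t,j)=\frac{t+2}{t+1}P(t,j)$ is also tame for large $T_0$. Indeed, it has $|q-j/t|\le1/t$ and $P'-P'^+=P/((t+1)(t+2))$.

Once $K$ and $T_0$ are fixed, we call a flow *admissible* if it has the form
$$\mu_\sigma=P'+\sum_z\sigma(z)\tilde U_z,$$
where $\sigma\ge0$ has finite support and sum at most $1$. An admissible flow is tame, has bounded mass, and satisfies $\mu_\sigma\ge P$ and $\sigma_{\mu_\sigma}\ge\sigma$. Since $|q-j/t|\le1$, tameness implies
$$\delta:=\ln\frac{\mu}{\mu^+}\ge|q-j/t|^3\ln(1+K)\qquad(t\ge T_0).\tag{6}$$

**Lemma 6** *Let $I_2\subset J$ be a compact interval and let $a$ be a smooth function on $J$. For an admissible $\mu$ put $G(t,j)=\Phi_\mu(t,j)+a(j/t)\ln t$. There is $T\ge T_0$, independent of $\mu$, such that for $t\ge T$ and $p=j/t\in I_2$,*
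$$G(t+1,j+\omega)-G(t,j)=\ell_p(\omega)-b(p)(l_\omega-\delta)+\frac{a(p)}t+\xi(\omega-p)+u.$$
*Here $q$ and $\delta$ are those of $\mu$ at $(t,j)$, and $l_\omega$ is as in Lemma 4. The numbers $\xi$ and $u$ do not depend on $\omega$ and satisfy $|\xi|\le t^{-0.8}$ and $|u|\le|q-p|^3+t^{-1.2}$.*

**PROOF.** The next frequency is $p_\omega=p+(\omega-p)/(t+1)$. Write $R=R_\mu(t,j)$ and $R_\omega=R_\mu(t+1,j+\omega)$. Taylor's formula gives
$$(t+1)H(p_\omega)-tH(p)=\ell_p(\omega)+\frac{H''(p)(\omega-p)^2}{2(t+1)}+O(t^{-2}),$$
$$R_\omega-R=l_\omega-\delta+\frac{h''(p)(\omega-p)^2}{2(t+1)}+O(t^{-2}).$$
The quadratic terms cancel in the increment of $G$, because $H''=bh''$. Beyond the first three terms of the claimed formula there remains
$$\frac{\omega-p}t\big(a'(p)\ln t-b'(p)R_\omega\big)+O(t^{-2}\ln t).$$
Write this function of $\omega$ as $u+\xi(\omega-p)$, where $u$ is its $\mathbf E_p$-mean. By (2),
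$$\xi=O(t^{-1}\ln t),\qquad u=O\big(|R_1-R_0|/t+t^{-2}\ln t\big).$$
If $|q-p|$ is below a small constant, then $R_1-R_0=O(|q-p|+1/t)$. In all cases $R_1-R_0=O(\ln t)$. Hence $u=O(|q-p|\,t^{-1}\ln t+t^{-2}\ln t)$, and Young's inequality completes the proof. □

We also need to compare neighbouring nodes of one level.

**Lemma 7** *For every finite flow $\mu$ of bounded mass there is a flow $\nu\ge P$ of bounded mass such that*
$$w_\mu(n,k+d)\le C(1+|d|)^3\,w_\nu(n,k)\tag{7}$$
*whenever $k/n\in I$ and $(n,k+d)$ is a node.*

**PROOF.** Let $\mu_d=\sum_{(n',j)}\sigma_\mu(n',j)U_{(n',j-d)}$, omitting the terms in which $(n',j-d)$ is not a node. Put
$$\nu=P+\sum_{d\in\mathbb Z}(1+|d|)^{-2}\mu_d.$$
Since $w_\nu\ge1/(n+1)$, inequality (7) is clear if $n$ is bounded or $|d|\ge n^{1/3}$.

In the remaining case use (5). By Hoeffding's inequality, the nodes $(n',j)$ with $|j/n'-(k+d)/n|>n^{-1/3}$ contribute $O(\exp(-2n^{1/3}))=O(w_\nu(n,k))$ to $w_\mu(n,k+d)$. The contribution of any other node with $n'\ge n$ equals its contribution to $w_{\mu_d}(n,k)$ multiplied by
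$$\frac{\binom n{k+d}}{\binom nk}\cdot\frac{\binom{n'}{j-d}}{\binom{n'}j}.$$
This is a product of $|d|$ factors of the form $1+O(n^{-1/3})$, so it is bounded. □

Suppose that (7) holds and that, at level $n$, both flows are at least a constant multiple of $P$. Then (2) and Taylor's formula give, for large $n$,
$$\Phi_\mu(n,k+d)\ge\Phi_\nu(n,k)+H'(k/n)\,d-C\ln(2+|d|)\qquad(|d|\le\sqrt n).\tag{8}$$

### 4.3 The Upper Bound on the Number of Easy Strings

In this subsection $I\subset I_1\subset I_2$ are compact intervals, each in the interior of the next, and $I_2$ is short.

Let $\mathcal L$ be a superloss process. Working from the root, exchange the two subtrees of every string whose superprediction is not oriented. By symmetry the result is a superloss process, and it has the same multiset of values at each level. We may therefore assume that all superpredictions used by $\mathcal L$ are oriented.

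Let $\Pr_p$ be the Bernoulli measure. Lemma 4(ii) with $q=p$ and $\xi=0$ gives, by induction on $n$,
$$\sum_{x\in\mathbb B^n}\Pr\nolimits_p(x)\exp\Big(\zeta\Big(\sum_i\ell_p(x_i)-\mathcal L(x)\Big)\Big)\le1\qquad(p\in I_2).\tag{9}$$
This is the supermartingale argument of [KVV05] applied to a biased coin. It treats each node separately. The next lemma treats them together.

**Lemma 8** *For every $N$ there is an admissible flow $\mu$ such that*
$$Y_\mu(n,k):=\binom nk^{-1}\sum_{x\in\mathbb B^n_k}e^{\zeta(\Phi_\mu(n,k)-\mathcal L(x))}\le C$$
*whenever $T\le n\le N$ and $k/n\in I_1$. The constants $K,T_0,T,C$ do not depend on $N$ or $\mathcal L$.*

**PROOF.** Choose $K$ with $\frac\kappa2\ln(1+K)\ge C_0+\zeta$. Choose a smooth $a\le0$ that vanishes on $I_1$ and equals $-4/\zeta$ near the ends of $I_2$. Let $\mu$ be any admissible flow and let $G$ be as in Lemma 6. For $x\in\mathbb B^t_j$ put
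$$V(x)=\mu(t,j)\,e^{\zeta(G(t,j)-\mathcal L(x))}$$
if $p=j/t\in I_2$, and $V(x)=0$ otherwise. By (9) and (2), for $p\in I_2$,
$$\sum_{x\in\mathbb B^t_j}V(x)\le e^{(1-\zeta b(p))R_\mu(t,j)}\,t^{\zeta a(p)}=O\big(t^{1+\zeta a(p)}\big).\tag{10}$$

Let $t\ge T$ and $V(x)>0$, and let $s$ be the superprediction used at $x$. By Lemma 6,
$$\frac{V(x0)+V(x1)}{V(x)}\le\mathbf E_p\exp\Big(\zeta(\ell_p(\omega)-s_\omega)+(1-\zeta b(p))(l_\omega-\delta)+\zeta\xi(\omega-p)+\zeta u\Big).$$
For large $T$, Lemma 4(ii) and (6) bound the logarithm of the right-hand side by
$$(C_0+\zeta)|q-p|^3-\kappa\delta+O(t^{-1.2})\le-\kappa\delta/2+O(t^{-1.2}).$$

A string whose frequency is outside $I_2$ can have a child whose frequency is inside. At each level such children occupy at most two nodes, next to the ends of $I_2$. By (10) their total $V$ is $O(t^{-3})$. Hence the sums $v_t=\sum_{|x|=t}V(x)$ satisfy
$$v_{t+1}\le e^{O(t^{-1.2})}\Big(v_t-\sum_{|x|=t}V(x)\big(1-e^{-\kappa\delta(x)/2}\big)\Big)+O(t^{-3}).$$
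Also $v_T=O(1)$ by (10). Summing over $t$, we get
$$\sum_{|x|\ge T}V(x)\big(1-e^{-\kappa\delta(x)/2}\big)=O(1).$$
By concavity, $1-e^{-\kappa\delta/2}\ge\frac\kappa2(1-e^{-\delta})=\frac\kappa2(\mu-\mu^+)/\mu$. Let $Z$ be the finite set of nodes in the statement. Since $a=0$ on $I_1$, we conclude that $\sum_{z\in Z}\sigma_\mu(z)Y_\mu(z)\le C$.

In particular, every probability vector $\sigma$ on $Z$ satisfies
$$\sum_{z\in Z}\sigma(z)Y_{\mu_\sigma}(z)\le C.$$
So $\sigma$ lies in the closed set $\{\sigma:Y_{\mu_\sigma}(z)\le C\}$ for some $z$ in its support. By the Knaster–Kuratowski–Mazurkiewicz lemma these sets have a common point $\sigma$. Take $\mu=\mu_\sigma$. □

**Lemma 9** *For every $N$ there is a flow $\nu$ of bounded mass such that $\Phi_\nu(n,k)\le\mathcal L^*(n,k)+O(1)$ whenever $n\le N$ and $k/n\in I$.*

**PROOF.** Take $\mu$ from Lemma 8, cut it off beyond level $N$, and take $\nu$ from Lemma 7. For bounded $n$ the claim holds because $\nu\ge P$ and $\mathcal L\ge0$.

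Let $n$ be large, $p=k/n\in I$ and $L=\Phi_\nu(n,k)-A$, where $A>0$ is a constant to be chosen. We count the strings with $\mathcal L(x)\le L$ according to their number $k+d$ of ones. We use the inequality $\binom n{k+d}\le\binom nke^{h'(p)d}$. The numbers $h'(p)$ and $g=\zeta H'(p)-h'(p)$ are positive and bounded away from zero on $I$, the latter by (4).

*Case $d\le-d_0$.* For a suitable constant $d_0$ there are fewer than $\frac13\binom nk$ such strings altogether.

*Case $-d_0<d\le\sqrt n$.* By Lemma 8, Markov's inequality and (8), the number of strings with $\mathcal L(x)\le L$ is at most
$$Ce^{-\zeta A}\binom nk\sum_{d>-d_0}(2+|d|)^Ce^{-gd}.$$
This is below $\frac13\binom nk$ for a suitable $A$.

*Case $d>\sqrt n$.* Here $L\le nH(p)+O(\ln n)$, so each string with $\mathcal L(x)\le L$ contributes at least $\exp(-nh(p)+g\sqrt n-O(\ln n))$ to (9). For large $n$ there are fewer than $\frac13\binom nk$ of them.

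Thus fewer than $\binom nk$ strings have $\mathcal L(x)\le L$, that is, $\mathcal L^*(n,k)>L$. □

### 4.4 Tightness of the Bound

Now let $I_2\subset J$ be a compact interval with rational ends that contains $I$ in its interior. It need not be short. The Aggregating Algorithm mixture
$$W_0(x)=\int_{I_2}\exp\Big(-\theta\sum_i\ell_r(x_i)\Big)\,dr$$
is computable and excessive. Since $\ell_r$ is Lipschitz in $r$,
$$W_0(x)\ge\frac c{|x|}\exp\Big(-\theta\sum_i\ell_r(x_i)\Big)\qquad(r\in I_2,\ x\ne\Lambda).\tag{11}$$

**Lemma 10** *For every finite flow $\mu_0$ of mass at most $1$ there is an excessive $W$ such that $W(\Lambda)=O(1)$ and $W\ge e^{-\theta\Phi_{\mu_0}}$ at all nodes with $k/n\in I$.*

**PROOF.** Choose $K$ with $b(p)\ln(1+K)\ge C_0+1$ on $I_2$. Let $\mu$ be the admissible flow with coefficients $\sigma=\sigma_{\mu_0}$. By (5) we have $\tilde U_z\ge U_z$, and so $\mu\ge\mu_0$.

Choose a smooth $a\ge0$ that vanishes on $I$ and equals $4/\theta+\max_{I_2}b$ near the ends of $I_2$. Let $G$ be as in Lemma 6, and put
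$$G_1(t,j)=G(t,j)-(C_0+1)\sum_{i\ge t}i^{-1.2}.$$
By Lemma 6, inequality (6) and Lemma 4(i), the two increments of $G_1$ form a superprediction at every node with $t\ge T$ and $j/t\in I_2$.

Put $W_1=e^{-\theta G_1}$ where $j/t\in I_2$, and $W_1=0$ elsewhere. At a level $t\ge T$, the inequality defining excessive functions can fail for $W_1$ in only one way: the frequency of $x$ is outside $I_2$ and a child $x\omega$ has frequency $r\in I_2$. Then $r$ is next to an end of $I_2$. By (2), the choice of $a$, and (11),
$$W_1(x\omega)=O\big(t^{-4}e^{-\theta(t+1)H(r)}\big)=O\big(t^{-3}W_0(x)\big).$$
The function $(1+1/|x|)W_0(x)$ satisfies the defining inequality with a surplus of at least $W_0(x)/(t(t+1))$. Therefore, if $T$ is large,
$$W(x)=W_1(x)+(1+1/|x|)W_0(x)$$
satisfies it at all levels $t\ge T$. At these levels $W\ge e^{-\theta\Phi_\mu}\ge e^{-\theta\Phi_{\mu_0}}$ wherever $j/t\in I$.

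The values of $W$ at level $T$ are bounded, and so are the required lower bounds at earlier levels. Define $W$ at the levels below $T$ by backward induction, taking the least permissible value each time. Then $W(\Lambda)=O(1)$. □

### 4.5 Counting

**PROOF of Corollary 2** We apply the preceding results to a slightly larger interval with rational ends. Let $\mu$ be the flow (3). By universality $\mu\ge cP$. Write $\Phi(k)=\Phi_\mu(n,k)$ and $R(k)=R_\mu(n,k)$.

The function $\binom nk^{-1}\max_d(1+|d|)^{-3}w_\mu(n,k+d)$ is lower semicomputable. By Lemma 7 and Proposition 11 it is $O(\mu(n,k))$ on our interval. So (7) holds with $\nu=\mu$. Applying (8) in both directions gives
$$\Phi(k+d)=\Phi(k)+H'(k/n)\,d+O(\ln(2+|d|))\qquad(|d|\le\sqrt n).\tag{12}$$
For $k=np+O(\ln n)$, Taylor's formula gives
$$\Phi(k)-L=H'(p)(k-np)-b(p)R(k)+O(1).\tag{13}$$
Since $R=O(\ln n)$ and the steps of $\Phi$ are bounded, there is $k=np+O(\ln n)$ with $\Phi(k)=L+O(1)$.

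(i) By Theorem 1 and (12), there is a constant $d_0$ with two properties. First, $\mathcal K^*(n,k+d_0\mid y)>L$. Second, every string with between $k-\sqrt n$ and $k-d_0$ ones belongs to $E(n,L\mid y)$. A string with fewer ones has complexity at most $L-c\sqrt n+O(\ln n)$, by (11) with $r=p$, so it belongs to this set too.

Hence the set contains the ball of radius $k-d_0$ and has fewer than $\binom n{k+d_0}$ elements. The radius of the largest ball is therefore $k+O(1)$, and we may take $k$ to be this radius. By Stirling's formula and (13),
$$|E(n,L\mid y)|\asymp\binom nk\asymp n^{-1/2}e^{nh(p)+h'(p)(k-np)}\asymp n^{-1/2}e^{nh(p)+\rho(p)R(k)}.$$
It remains to apply (2).

(ii) Let the condition be $(n,y)$, and omit it from the notation. The numbers $w_\mu(n,j)$ are lower semicomputable and have sum at most $1$ over $j$. Conversely, $\sum_j\mathbf m(j)U_{(n,j)}$ is a lower semicomputable semimeasure. Thus $w_\mu(n,j)\asymp\mathbf m(j)$, and
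$$R(j)=\tfrac12\ln n-\mathrm{KP}(j)+O(1).$$
By (i) it suffices to show that $\mathrm{KP}(k)=\mathrm{KP}(L)+O(1)$.

A shortest program for $k$ determines both $k$ and $\mathrm{KP}(k)$. It therefore determines $\Phi(k)$, and hence $L$, to within $O(1)$. This gives $\mathrm{KP}(L)\le\mathrm{KP}(k)+O(1)$.

From a shortest program for $L$ we can compute an integer $k'$ with
$$H'(p)(k'-np)=b(p)\big(\tfrac12\ln n-\mathrm{KP}(L)\big)+O(1).$$
Then $\mathrm{KP}(k')\le\mathrm{KP}(L)+O(1)$, and (13) gives $\Phi(k')\le L+O(1)$. By (12), $k'\le k+O(1)$. Comparing the last display with (13) at $k$, we obtain $\mathrm{KP}(k)\le\mathrm{KP}(L)+O(1)$.

(iii) Let $y=\Lambda$ and $k_n=\lfloor np\rfloor$. The ratio $X=\mu/\Pr_p$ is a supermartingale under $\Pr_p$. It is bounded below by a positive constant because $p$ is computable. At the node $(n,k_n)$ we have $\ln X=R_\mu(n,k_n)+O(1)$.

Let $F$ be the set of nodes $(n,k_n)$ with $N\le n\le2N$ at which $X\ge A$. By Ville's inequality, a Bernoulli sequence visits $F$ with probability at most $1/A$. The expected number of visits is at least $c|F|/\sqrt N$. Given a first visit, the expected number of visits is $O(\sum_{i\le N}i^{-1/2})=O(\sqrt N)$. Hence $|F|=O(N/A)$, which is at most $\epsilon N$ for a suitable $A$.

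For all other $n$ we have $R_\mu(n,k_n)=O(1)$, with a constant depending on $p$ and $\epsilon$. Then (13) and (12) give $k=k_n+O(1)$, and the claim follows from (i). □

## Appendix A: Kolmogorov Complexity and Least Majorants

The following facts are in [LV97]. A *semimeasure* is a function $\mu\ge0$ on $\mathbb B^*$ with $\mu(\Lambda)\le1$ and $\mu(x)\ge\mu(x0)+\mu(x1)$. Among the lower semicomputable families of semimeasures, one is largest up to a constant factor; it is denoted by $\mathrm M(x\mid y)$. Likewise, $\mathbf m(j\mid y)$ is largest among the lower semicomputable families of non-negative weights on the integers with sum at most $1$.

Let $\mathrm{KP}(j\mid y)$ be $\ln2$ times the length of a shortest self-delimiting program that computes $j$ from $y$. The coding theorem states that $\mathrm{KP}=-\ln\mathbf m+O(1)$.

The next statement is the Snell envelope construction. It allows the proofs in Sect. 4 to be non-constructive.

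**Proposition 11** *Let $\Psi(v)$ be either $\|v\|$ or $v_0+v_1$, and let $f:\mathbb B^*\to[0,\infty)$. Consider the functions $W\ge0$ with $W(\Lambda)\le C$ and $W(x)\ge\Psi(W(x0),W(x1))$ for all $x$. Suppose that, for each $N$, one of them majorises $f$ on the strings of length at most $N$. Then one of them majorises $f$ everywhere. It can be chosen constant on each $\mathbb B^n_k$ if $f$ is, and lower semicomputable, uniformly in a parameter, if $f$ is.*

**PROOF.** Put $W_N(x)=0$ for $|x|>N$, and
$$W_N(x)=\max\big(f(x),\Psi(W_N(x0),W_N(x1))\big)$$
for $|x|\le N$. By backward induction $W_N$ is below the majorant given for $N$, so $W_N(\Lambda)\le C$. The functions $W_N$ increase with $N$. The functional $\Psi$ is monotone, continuous and lower semicomputable, so their limit has all the stated properties. □

## Appendix B: Three Classical Results

*Hoeffding's inequality* [Hoe63, Theorems 1 and 4]. Draw $t$ bits without replacement from a population in which the frequency of ones is $p$. The frequency in the sample differs from $p$ by more than $\epsilon$ with probability at most $2e^{-2t\epsilon^2}$.

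*Ville's inequality* (see [KVV05, Proposition 9]). A non-negative supermartingale whose initial value is at most $1$ reaches the level $A$ with probability at most $1/A$.

*The Knaster–Kuratowski–Mazurkiewicz lemma* [KKM29]. Let $Z$ be a non-empty finite set, and let $C_z$, $z\in Z$, be closed sets of probability vectors on $Z$. If every probability vector belongs to $C_z$ for some $z$ in its support, then the sets $C_z$ have a common point.
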